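\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\psiav}{\psi_{av}}
\newcommand{\psieps}{\psi_{\varepsilon}}
\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\mathrm{d}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{hypo}{Hypotheses}[section]
\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rmq}{Remark}[section]

\title{A short proof of explicit approximate controllability for the Schr\"odinger equation with a polarizability term}
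\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\hrule
\begin{abstract}
We study a Schr\"odinger equation with smooth coefficients on a smooth bounded domain, controlled through a dipolar and a polarizability term. Morancey proved that explicit oscillating controls bring the state arbitrarily close to the ground state, up to a phase, in $H^s$ for $s<2$. His theorem assumes coupling and non-resonance conditions, a small feedback gain, and an initial state at which a Lyapunov function is less than one. We give a short self-contained proof, with the same controls. It uses neither the weak continuity of the closed-loop flow nor any regularity beyond $H^2$. Two of the original assumptions then become unnecessary: the initial state may be taken in $H^2\cap H^1_0$ instead of $H^4$, and the dipolar moment may miss infinitely many couplings, provided the polarizability moment realizes them.
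\end{abstract}
\hrule

\section{Introduction}

\subsection{Main result}

Let $D\subset\R^m$ be a smooth bounded domain and let $V,Q_1,Q_2\in C^\infty(\overline D,\R)$. We are interested in the control system
\begin{equation}
\label{syst}
\left\{
\begin{aligned}
&i\partial_t\psi=(-\Delta+V)\psi+u(t)Q_1\psi+u(t)^2Q_2\psi \quad\text{in } D,\\
&\psi_{|\partial D}=0,\qquad \psi(0)=\psi^0 .
\end{aligned}
\right.
\end{equation}
It describes a particle with dipolar moment $Q_1$ and polarizability moment $Q_2$, driven by a field of real amplitude $u$.

We write $\lag f,h\rag=\int_D f\overline h$ and $\|\cdot\|$ for the scalar product and the norm of $L^2=L^2(D,\C)$, and $S$ for its unit sphere. The operator $A:=-\Delta+V$ is self-adjoint on the domain $X:=H^2\cap H^1_0$. Let $\lambda_1\le\lambda_2\le\dots$ be its eigenvalues and $(\phi_p)_{p\ge1}$ a corresponding orthonormal basis of eigenvectors. We set
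\[
\phi:=\phi_1,\qquad Pz:=z-\lag z,\phi\rag\phi,\qquad \CC:=\{c\phi\,;\ c\in\C,\ |c|=1\}.
\]
The aim is to approach $\CC$, under the following conditions.

\begin{hypo}
\label{hypo}
\hspace*{5mm}
\begin{enumerate}[i)]
\item For each $\ell\ge2$, at least one of $\lag Q_1\phi,\phi_\ell\rag$ and $\lag Q_2\phi,\phi_\ell\rag$ is nonzero.
\item If $\ell\ge2$, $p,q\ge1$ and $\{p,q\}\ne\{1,\ell\}$, then $\lambda_q-\lambda_p\ne\lambda_\ell-\lambda_1$.
\end{enumerate}
\end{hypo}

We recall the controls of Morancey \cite{Mo}. Fix $\gamma>0$ and a Lipschitz function $g:\R\to[0,+\infty)$ whose zero set is $[0,+\infty)$. Define
\begin{align}
\label{defL}
\LL(z)&:=\gamma\|APz\|^2+1-|\lag z,\phi\rag|^2, && z\in S\cap X,\\
\label{defI}
I_j(z)&:=\im\big[\gamma\lag APQ_jz,APz\rag-\lag Q_jz,\phi\rag\lag\phi,z\rag\big], && z\in X,\ j=1,2,
\end{align}
and, for a gain $k>0$,
\begin{equation}
\label{feedback}
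\alpha(z):=-kI_1(z),\qquad \beta(z):=g(I_2(z)).
\end{equation}
The averaged system is
\begin{equation}
\label{av}
\left\{
\begin{aligned}
&i\partial_t\psiav=A\psiav+\alpha(\psiav)Q_1\psiav+\Big(\alpha(\psiav)^2+\frac12\beta(\psiav)^2\Big)Q_2\psiav,\\
&\psiav(0)=\psi^0 .
\end{aligned}
\right.
\end{equation}
For $\eps>0$, we call $\psieps$ the solution of \eqref{syst} for the open-loop control
\begin{equation}
\label{ueps}
u^\eps(t):=\alpha(\psiav(t))+\beta(\psiav(t))\sin(t/\eps).
\end{equation}

\begin{theo}
\label{main}
Under Hypotheses \ref{hypo}, there is $k_0>0$ with the following property. Let $k\in(0,k_0)$, let $\psi^0\in S\cap X$ satisfy $\LL(\psi^0)<1$, and let $s<2$. Then $\psiav$ and $\psieps$ are defined for all $t\ge0$, and there are an increasing sequence of positive times $T_n\to+\infty$ and a decreasing sequence of positive numbers $\eps_n$ such that
\[
\dist_{H^s}(\psieps(t),\CC)\le 2^{-n},\qquad \forall n\in\N,\ \forall\eps\in(0,\eps_n),\ \forall t\in[T_n,T_{n+1}].
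\]
The constant $k_0$ depends only on $D$, $V$, $Q_2$ and $\gamma$, and a single value works for all $\gamma\in(0,1]$.
\end{theo}

\begin{rmq}
This statement contains \cite[Theorem 1.1]{Mo}. There it is assumed in addition that $\Delta\psi^0\in H^2\cap H^1_0$, that $\lag Q_1\phi,\phi_\ell\rag=0$ for only finitely many $\ell$, and that $g$ is of class $C^2$. Whether the first of these assumptions can be weakened is left open in \cite[Remark 1.2]{Mo}. The threshold constructed in \cite{Mo} also involves the fixed data $D$ and $\gamma$, which are omitted from its notation.

The result is semi-global: any $\psi^0\in S\cap X$ with $\lag\psi^0,\phi\rag\ne0$ satisfies $\LL(\psi^0)<1$ once $\gamma$ is small enough.
\end{rmq}

\subsection{A review of previous results}

For $Q_2=0$, the function $\LL$ and the feedback $\alpha$ were introduced by Nersesyan \cite{N}, who obtained weak $H^2$ convergence to $\CC$ along a sequence of times. Beauchard and Nersesyan \cite{BN} proved the convergence of the whole trajectory. We borrow two ideas from these articles: the cancellation that makes $I_j$ weakly continuous, and the use of time averages to isolate the frequency $\lambda_\ell-\lambda_1$.

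In finite dimension, Coron, Grigoriu, Lefter and Turinici \cite{CGLT} used oscillating feedback laws to exploit the polarizability term. The idea of deducing the vanishing of a trigonometric sum from a sign condition also comes from their analysis. Morancey \cite{Mo} carried their strategy over to \eqref{syst}. Later, Boussa\"id, Caponigro and Chambrion \cite{BCC} gave sufficient conditions for approximate controllability by piecewise constant controls, and Morancey and Nersesyan \cite{MN} proved global exact controllability in one dimension, for regular states and generic $Q_2$. These two works do not concern the controls \eqref{ueps}, and we know of no other proof of the theorem of \cite{Mo}.

We keep the two-part plan of \cite{Mo}: first $\psiav$ tends to $\CC$, then $\psieps$ follows $\psiav$. The proof is shorter for three reasons.

First, the LaSalle argument of \cite{Mo} needs the weak continuity of the nonlinear flow of \eqref{av}. This is obtained as in \cite{BN}, by space-time compactness, almost everywhere extractions and uniqueness. We show instead that the coefficients of $Q_1$ and $Q_2$ in \eqref{av} are square integrable in time, so that $\psiav$ can be compared directly with the free flow. Such a comparison is known to give a direct proof of the weak stabilization theorem of Ball and Slemrod \cite{BS} for a compact control operator; see Ouzahra \cite[Theorem 3.3]{O}.

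Second, the invariant set is found in \cite{Mo} in two stages. A lemma of \cite{N} on exponential series, applied to $I_1$, leaves finitely many modes, and an argument of \cite{CGLT}, applied to $I_2$, removes them. Here one inequality treats both functionals and all modes: the Fourier coefficients of a nonnegative function are bounded by its mean.

Third, the averaging step of \cite{Mo} rests on an identity of Hale and Verduyn Lunel \cite{HL}. To use it, one has to propagate $H^4$ regularity and differentiate the feedback laws. We use the Riemann--Lebesgue lemma, which only asks for continuity. The underlying principle, that weak convergence of bilinear controls gives strong convergence of trajectories, goes back to Ball, Marsden and Slemrod \cite{BMS}.

No result of the articles above is used in what follows. Besides elementary analysis, we rely on the standard spectral theory and $H^2$ regularity of $A$, Rellich's theorem, and the Cauchy--Lipschitz theorem in a Banach space.

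\subsection{Structure of this article}

Section \ref{sect_stab} rewrites the equations as ordinary differential equations in $X$ and proves the weak convergence of $\psiav$ to $\CC$. Section \ref{sect_avg} compares $\psieps$ with $\psiav$ on bounded time intervals. Theorem \ref{main} is deduced in Section \ref{sect_result}.

\section{Stabilization of the averaged system}
\label{sect_stab}

\subsection{Functional setting}

We equip $X$ with the scalar product
\[
\lag f,h\rag_X:=\lag f,h\rag+\gamma\lag Af,Ah\rag .
\]
By elliptic regularity, its norm is equivalent to the $H^2$ norm. The $\phi_p$ form an orthogonal basis of $X$. The free group $U(t):=e^{-itA}$ is strongly continuous and unitary on $X$, and $P$ is an orthogonal projection of $X$ that commutes with it. Multiplication by $Q_j$ is bounded on $X$, with a norm that we call $M_j$. Since $\lag Q_jz,z\rag$ is real, \eqref{defL} and \eqref{defI} become
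\begin{equation}
\label{LI}
\LL(z)=\|Pz\|_X^2\quad(z\in S\cap X),\qquad I_j(z)=\im\lag Q_jz,Pz\rag_X\quad(z\in X).
\end{equation}
In particular $I_j$, $\alpha$ and $\beta$ are bounded and Lipschitz on bounded subsets of $X$.

Both \eqref{syst} and \eqref{av} have the form $i\partial_t\psi=(A+v_1Q_1+v_2Q_2)\psi$, with real coefficients $v_1(t),v_2(t)$ that will always be continuous. As usual, a solution is a continuous $X$-valued function satisfying Duhamel's formula. Equivalently, in the interaction picture, $y(t):=U(-t)\psi(t)$ is of class $C^1$ with values in $X$ and
\begin{equation}
\label{ode}
\dot y=v_1B_1(t)y+v_2B_2(t)y,\qquad y(0)=\psi^0,
\end{equation}
where $B_j(t):=-iU(-t)Q_jU(t)$. The operator $B_j(t)$ has norm $M_j$ on $X$ and is strongly continuous in $t$. For a continuous control $u$, system \eqref{syst} is therefore a linear differential equation in $X$, with a unique global solution.

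Let $\psi^0\in S\cap X$. Along \eqref{ode} we have $\frac{\md}{\md t}\|y\|^2=2\sum_jv_j\im\lag Q_j\psi,\psi\rag=0$, so $\psi$ stays in $S$. Hence $\LL(\psi)=\|Py\|_X^2$ is of class $C^1$, and by \eqref{LI},
\begin{equation}
\label{dL}
\frac{\md}{\md t}\LL(\psi)=2\re\lag\dot y,Py\rag_X=2v_1I_1(\psi)+2v_2I_2(\psi).
\end{equation}

\subsection{Well-posedness and dissipation}

Set
\[
R:=(2+\gamma\lambda_1^2)^{1/2},\qquad k_0:=\frac1{1+2M_2R},\qquad E(z):=\alpha(z)^2+\beta(z)^3\ge0 .
\]

\begin{rmq}
\label{rmq_gamma}
There is $C=C(D,V,Q_2)$ such that $\|AQ_2z\|^2\le C(\|z\|^2+\|Az\|^2)$ on $X$. For $\gamma\le1$ this gives $M_2^2\le\|Q_2\|_{L^\infty}^2+C$. So $k_0$ has a positive lower bound independent of $\gamma\in(0,1]$.
\end{rmq}

\emph{From now on, $k\in(0,k_0)$ and $\psi^0\in S\cap X$ satisfies $\LL(\psi^0)<1$.}

\begin{prop}
\label{prop_wp}
System \eqref{av} has a unique solution $\psiav\in C^0([0,+\infty),X)$. It stays in $S$, it is bounded in $X$, and $\LL(\psiav)$ is nonincreasing. Moreover, with $y(t)=U(-t)\psiav(t)$,
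\begin{equation}
\label{integrable}
\int_0^{+\infty}E(\psiav(t))\,\md t<+\infty,\qquad \int_0^{+\infty}\|\dot y(t)\|_X^2\,\md t<+\infty .
\end{equation}
\end{prop}

\begin{proof}
We have to solve \eqref{ode} with $v_1=\alpha$ and $v_2=\alpha^2+\beta^2/2$, evaluated at $U(t)y$. The right-hand side is continuous in $(t,y)$. On bounded subsets of $X$ it is bounded and Lipschitz in $y$, uniformly in $t$. So there is a unique maximal solution, and it is global if it is bounded.

At any time when $\LL(\psiav)\le1$, we have
\[
\|\psiav\|_X^2=(1+\gamma\lambda_1^2)|\lag\psiav,\phi\rag|^2+\LL(\psiav)\le R^2 .
\]
Then $|I_2|\le M_2R$ by \eqref{LI}, whence $2k|I_2|\le1$. Let $G>0$ be a Lipschitz constant of $g$. Either $\beta=0$, or $I_2<0$ and $\beta\le-GI_2$. In both cases $\beta^2I_2\le-\beta^3/G$. At such a time, \eqref{dL} thus gives
\begin{equation}
\label{dissip}
\frac{\md}{\md t}\LL(\psiav)=-\frac2k\alpha^2+2\alpha^2I_2+\beta^2I_2\le-\frac{\alpha^2}k-\frac{\beta^3}G\le0 .
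\end{equation}
Since $\LL(\psi^0)<1$, there can be no first time at which $\LL(\psiav)=1$. Therefore $\|\psiav\|_X\le R$, the solution is global, and \eqref{dissip} holds for all $t\ge0$.

Integrating \eqref{dissip} proves the first bound in \eqref{integrable}. The second follows, because $\alpha$ and $\beta$ are bounded along the trajectory:
\[
\|\dot y\|_X^2\le R^2\big(M_1|\alpha|+M_2(\alpha^2+\beta^2/2)\big)^2\le C E(\psiav). \qedhere
\]
\end{proof}

\subsection{Convergence analysis}

\begin{theo}
\label{theo_stab}
Under Hypotheses \ref{hypo}, if $t_n\to+\infty$ and $\psiav(t_n)\rightharpoonup z$ weakly in $X$, then $z\in\CC$. Consequently, for every $s<2$,
\[
\dist_{H^s}(\psiav(t),\CC)\to0\quad\text{as } t\to+\infty .
\]
\end{theo}

The proof uses two properties of the quadratic forms $I_j$. Neither involves the closed-loop flow.

\begin{lemme}
\label{lem_weak}
If $z^n\rightharpoonup z$ weakly in $X$, then $I_j(z^n)\to I_j(z)$ for $j=1,2$.
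\end{lemme}

\begin{proof}
We have $AQ_jz=Q_jAz-2\nabla Q_j\cdot\nabla z-z\Delta Q_j$, and both $\lag Q_jz,z\rag$ and $\lag Q_jAz,Az\rag$ are real. Inserting $Pz=z-\lag z,\phi\rag\phi$ in \eqref{LI}, we find
\[
I_j(z)=-\gamma\im\lag2\nabla Q_j\cdot\nabla z+z\Delta Q_j,Az\rag-(1+\gamma\lambda_1^2)\im\big[\lag Q_jz,\phi\rag\lag\phi,z\rag\big].
\]
By Rellich's theorem $z^n\to z$ strongly in $H^1$, while $Az^n\rightharpoonup Az$ weakly in $L^2$. So both terms pass to the limit.
\end{proof}

\begin{lemme}
\label{lem_sign}
Assume Hypothesis \ref{hypo} ii). Let $j\in\{1,2\}$, $z\in X$ and $z_p:=\lag z,\phi_p\rag$. If $I_j(U(t)z)\ge0$ for all $t\ge0$, then
\[
z_1\overline{z_\ell}\,\lag Q_j\phi,\phi_\ell\rag=0,\qquad\forall\ell\ge2 .
\]
\end{lemme}

\begin{proof}
Let $f(t):=I_j(U(t)z)$, and define $f_N$ in the same way from $\sum_{p\le N}z_p\phi_p$. These partial sums tend to $z$ in $X$, $U(t)$ is unitary, and $I_j$ is Lipschitz on bounded sets. Hence $f_N\to f$ uniformly on $\R$.

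Put $w_1:=0$ and $w_q:=1+\gamma\lambda_q^2$ for $q\ge2$, so that $\lag h,P\phi_q\rag_X=w_q\lag h,\phi_q\rag$ for $h\in X$. By \eqref{LI} and the symmetry of $Q_j$ in $L^2$,
\begin{equation}
\label{expansion}
f_N(t)=\frac1{2i}\sum_{p,q\le N}(w_q-w_p)\,z_p\overline{z_q}\,\lag Q_j\phi_p,\phi_q\rag\,e^{i(\lambda_q-\lambda_p)t}.
\end{equation}
Hypothesis ii) with $p=q$ shows that $\lambda_1$ is simple. So $\lambda_p=\lambda_q$ implies $w_p=w_q$, and \eqref{expansion} has no constant term. By the same hypothesis, the frequency $\lambda_\ell-\lambda_1>0$ occurs only for $(p,q)=(1,\ell)$. The time averages
\[
c(\omega):=\lim_{T\to+\infty}\frac1T\int_0^Tf(t)e^{-i\omega t}\,\md t
\]
therefore exist at these two frequencies, with
\[
c(0)=0,\qquad c(\lambda_\ell-\lambda_1)=\frac{w_\ell}{2i}\,z_1\overline{z_\ell}\,\lag Q_j\phi,\phi_\ell\rag .
\]
Indeed, these are the values for every $f_N$ with $N\ge\ell$, and the convergence $f_N\to f$ is uniform. Finally, $f\ge0$ on $[0,+\infty)$ gives $|c(\lambda_\ell-\lambda_1)|\le c(0)=0$.
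\end{proof}

\begin{proof}[Proof of Theorem \ref{theo_stab}]
Fix $t\ge0$. By the Cauchy--Schwarz inequality and \eqref{integrable},
\begin{align*}
\|\psiav(t_n+t)-U(t)\psiav(t_n)\|_X&=\|y(t_n+t)-y(t_n)\|_X\\
&\le\Big(t\int_{t_n}^{+\infty}\|\dot y(\tau)\|_X^2\,\md\tau\Big)^{1/2}\longrightarrow0 .
\end{align*}
Thus $\psiav(t_n+t)\rightharpoonup U(t)z$ in $X$, and $E(\psiav(t_n+t))\to E(U(t)z)$ by Lemma \ref{lem_weak}. Fatou's lemma and \eqref{integrable} yield
\[
\int_0^{+\infty}E(U(t)z)\,\md t\le\liminf_{n\to\infty}\int_{t_n}^{+\infty}E(\psiav(t))\,\md t=0 .
\]
The integrand on the left is continuous and nonnegative, so it vanishes. By \eqref{feedback}, this means that $I_1(U(t)z)=0$ and $I_2(U(t)z)\ge0$ for all $t\ge0$. Lemma \ref{lem_sign} applies with $j=1$ and with $j=2$, and Hypothesis \ref{hypo} i) gives $z_1\overline{z_\ell}=0$ for every $\ell\ge2$.

By Rellich's theorem, $\psiav(t_n)\to z$ in $L^2$. Hence $z\in S$ and
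\[
|z_1|^2=\lim_{n\to\infty}|\lag\psiav(t_n),\phi\rag|^2\ge1-\LL(\psi^0)>0 .
\]
It follows that $z_\ell=0$ for $\ell\ge2$, that is, $z\in\CC$.

Since $\psiav$ is bounded in $X$, every sequence of times tending to $+\infty$ has a subsequence along which $\psiav$ converges weakly, and the limit lies in $\CC$. The embedding of $X$ in $H^s$ is compact for $s<2$, which proves the last assertion.
\end{proof}

\section{Approximation by averaging}
\label{sect_avg}

This step does not use Hypotheses \ref{hypo}.

\begin{prop}
\label{prop_avg}
For every $T>0$,
\[
\sup_{t\in[0,T]}\|\psieps(t)-\psiav(t)\|_X\to0\quad\text{as }\eps\to0 .
\]
\end{prop}

\begin{proof}
The functions $a:=\alpha(\psiav)$ and $b:=\beta(\psiav)$ are continuous, bounded and independent of $\eps$. By \eqref{ueps},
\[
u^\eps=a+b\sin\frac t\eps,\qquad (u^\eps)^2=a^2+\frac{b^2}2+2ab\sin\frac t\eps-\frac{b^2}2\cos\frac{2t}\eps .
\]
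Let $y(t):=U(-t)\psiav(t)$ and $\xi_\eps(t):=U(-t)(\psieps(t)-\psiav(t))$. Subtracting the two equations \eqref{ode} and integrating, we get
\[
\xi_\eps(t)=\int_0^t\big(u^\eps B_1+(u^\eps)^2B_2\big)\xi_\eps\,\md\tau+r_\eps(t),
\]
where
\begin{gather*}
r_\eps(t):=\int_0^t\Big(F_1(\tau)\sin\frac\tau\eps+F_2(\tau)\cos\frac{2\tau}\eps\Big)\md\tau,\\
F_1:=bB_1y+2abB_2y,\qquad F_2:=-\frac{b^2}2B_2y .
\end{gather*}
The norm of $u^\eps B_1+(u^\eps)^2B_2$ is at most a constant $C$ independent of $\eps$ and of time. By Gr\"onwall's lemma,
\[
\sup_{[0,T]}\|\psieps-\psiav\|_X=\sup_{[0,T]}\|\xi_\eps\|_X\le e^{CT}\sup_{[0,T]}\|r_\eps\|_X .
\]

The right-hand side tends to zero by the Riemann--Lebesgue lemma, whose proof we recall. The functions $F_1,F_2:[0,T]\to X$ are continuous and independent of $\eps$. Given $\eta>0$, approximate each of them uniformly within $\eta$ by a step function. The integrals of $\sin(\tau/\eps)$ and $\cos(2\tau/\eps)$ over any interval are at most $2\eps$ in absolute value. Hence $\sup_{[0,T]}\|r_\eps\|_X\le2T\eta+C_\eta\eps$, where $C_\eta$ depends only on the step functions. Let $\eps\to0$, then $\eta\to0$.
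\end{proof}

\begin{rmq}
This argument gives no rate in $\eps$, and Theorem \ref{main} does not ask for one. The computation of \cite{Mo} leads to an $O(\eps)$ estimate, for more regular initial states.
\end{rmq}

\section{Explicit approximate controllability}
\label{sect_result}

\begin{proof}[Proof of Theorem \ref{main}]
Take the constant $k_0$ of Section \ref{sect_stab}; its uniformity in $\gamma\in(0,1]$ is Remark \ref{rmq_gamma}. Proposition \ref{prop_wp} shows that $\psiav$ is global. So $u^\eps$ is continuous on $[0,+\infty)$, and $\psieps$ is global too.

Theorem \ref{theo_stab} provides positive times $T_n$, increasing to $+\infty$, such that
\[
\dist_{H^s}(\psiav(t),\CC)\le2^{-n-1},\qquad\forall t\ge T_n .
\]
As $X$ embeds continuously in $H^s$, Proposition \ref{prop_avg} with $T=T_{n+1}$ provides numbers $\eps_n>0$, which we may take decreasing, such that
\[
\|\psieps(t)-\psiav(t)\|_{H^s}\le2^{-n-1},\qquad\forall t\in[0,T_{n+1}],\ \forall\eps\in(0,\eps_n).
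\]
Adding the two bounds on $[T_n,T_{n+1}]$ ends the proof.
\end{proof}

\begin{rmq}
\label{rmq_nec}
Hypothesis \ref{hypo} i) is necessary for these controls. Suppose that $\lag Q_1\phi,\phi_\ell\rag=\lag Q_2\phi,\phi_\ell\rag=0$ for some $\ell\ge2$. Take $\psi^0=\cos\theta\,\phi+\sin\theta\,\phi_\ell$ with $\theta>0$ small, so that $0<\LL(\psi^0)<1$. By \eqref{expansion}, $I_1$ and $I_2$ vanish along $U(t)\psi^0$. By uniqueness $\psiav(t)=U(t)\psi^0$, so $u^\eps=0$, and $\dist_{L^2}(\psieps(t),\CC)\ge\sin\theta$ at all times.
\end{rmq}

\section{Conclusion and open problems}

Morancey's theorem follows from the dissipation inequality \eqref{dissip}, two properties of the forms $I_j$, and the Riemann--Lebesgue lemma, all within $H^2\cap H^1_0$. Under the non-resonance condition, the conclusion of Theorem \ref{main} holds if and only if each excited state is coupled to the ground state by $Q_1$ or by $Q_2$.

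Two questions are not settled by this proof. The first is whether $s=2$ is allowed. By Proposition \ref{prop_avg}, it would suffice to show that $\LL(\psiav(t))\to0$. The second, raised in \cite{Mo}, is whether $\psieps$ stays close to $\psiav$ on the whole half-line for a fixed small $\eps$.

\end{document}
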